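# Tame and Wild Jacobians in Lipschitzian Stability of Variational Inequalities over Generalized Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** For variational inequalities over polyhedra in finite dimensions, the Lipschitz-like property of the solution map forces local uniqueness, and stability is typical. We determine for which base mappings these facts persist over generalized polyhedra, whose description may include a linear equation of infinite rank. In a Hilbert space, the Lipschitz-like property implies strong regularity over every generalized polyhedron if and only if the Jacobian of the base is *tame*, that is, a compact perturbation of a symmetric, monotone, or antimonotone operator. Every other Jacobian is universal: a choice of the constraints alone reproduces any affine variational inequality over a generalized polyhedron in $\ell_2$. A corresponding criterion holds in reflexive spaces $X$ such that $X$ or $X^*$ has type 2. For a linear base on a separable Hilbert space, generic constraints give stability on a dense part of the solution graph if and only if the base is tame, Fredholm, and not skew. If such a base is Fredholm but not tame, the surjective constraint operators split into infinitely many open regions and their common boundary.

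**Keywords:** variational inequalities, generalized polyhedra, Lipschitz-like property, strong regularity, generic stability, Fredholm index

## 1 Introduction

Let $X$ be a real reflexive Banach space. We consider canonically perturbed variational inequalities, written following Robinson [15] as generalized equations

$$q\in f(x)+N(x;\Theta). \tag{1.1}$$

Here $f\colon X\to X^*$ is the base mapping, $q\in X^*$ is the parameter, and $N(\cdot;\Theta)$ is the normal cone of convex analysis. Our object is the *solution map*

$$S(q):=\{x\in\Theta\mid q\in f(x)+N(x;\Theta)\} \tag{1.2}$$

when $\Theta$ is a *generalized polyhedron* [3]:

$$\Theta=\{x\in X\mid Ax=b,\ \langle x_i^*,x\rangle\le c_i\ \text{ for } i\in I:=\{1,\dots,m\}\}. \tag{1.3}$$

The operator $A\colon X\to Y$ is bounded and linear, with closed range in a Banach space $Y$. If $A$ has finite rank, then $\Theta$ is an ordinary polyhedron.

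Ban, Mordukhovich, and Song [2], extending [10], characterized the Lipschitz-like (Aubin) property of $S$ for a given set (1.3). Their coderivative criterion uses qualification conditions and a "kernel well-posedness" assumption on the restriction of the Jacobian to $\ker A$. This setting has a freedom that ordinary polyhedra lack, since $\ker A$ may be any closed subspace. We ask what this freedom can do to a *given base mapping*.

Two facts of the finite-dimensional theory serve as tests. The first is the theorem of Dontchev and Rockafellar [6] that, over a polyhedron, the Lipschitz-like property implies strong regularity. It has recently been extended, still in finite dimensions, to nonpolyhedral sets [5, 14]. The second is that stability is typical, a principle going back to [16, 17].

If the Jacobian is an isomorphism, the first fact remains true over all ordinary polyhedra in $X$ (Proposition 3.2). It may nevertheless fail over a generalized one (Example 4.6). This leads to our question: *for which Jacobians do the two facts survive the passage to generalized polyhedra?*

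Call an operator *tame* if it is a compact perturbation of a symmetric, a monotone, or an antimonotone operator. The answers are as follows.

- In a Hilbert space, the Dontchev–Rockafellar implication holds at a point of strict differentiability of $f$, over every generalized polyhedron, exactly when the Jacobian is tame. There is also an exact criterion when $X$ or $X^*$ has type 2, which covers $L^p$ and $W^{k,p}$ for $1<p<\infty$ (Theorem 4.4). We do not obtain one for all reflexive spaces.
- A Jacobian on a Hilbert space that is not tame reproduces, through the choice of $\Theta$, every affine variational inequality over a generalized polyhedron in $\ell_2$ (Theorem 4.3).
- For a linear base on a separable Hilbert space, stability on a dense part of the solution graph is generic in the constraints exactly when the base is tame, Fredholm, and not skew (Theorem 5.3). For a Fredholm base that is not tame, there are infinitely many robust regimes, all with the same boundary (Theorem 5.1).

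Thus, in Hilbert spaces and up to compact terms and sign, the uniqueness principle survives for all constraints only for the Jacobians of optimization problems and of monotone problems.

To our knowledge this question has not been considered before, but several ingredients have predecessors. That lower semicontinuous monotone mappings are single-valued is due to Kenderov [12]. Ernst and Théra [8] characterized operators by another requirement over all constraint sets, namely solvability over all bounded closed convex sets. Theorem 4.3 is a real Banach space counterpart of Bourin's theorem [4], by which an operator on a complex Hilbert space whose essential numerical range contains the unit disc compresses to every strict contraction. Approximation of an operator by free perturbations is classical (see [9] and Lemma 2.2). The difficulty in Section 5 is that the operator is fixed and only the subspace moves.

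Section 2 collects the known results that we use. Section 3 reduces the uniqueness question to a Fredholm index. Section 4 proves the dichotomy for Jacobians, and Section 5 treats generic stability.

## 2 Preliminaries from Variational Analysis and Operator Theory

All spaces are real, $X$ is reflexive, and Hilbert spaces are identified with their duals. For $T\in\mathcal L(X,X^*)$ we write $t(x,y):=\langle Tx,y\rangle$ and regard $T^*$ as an element of $\mathcal L(X,X^*)$. The operator $T$ is *symmetric* if $T^*=T$, *skew* if $T^*=-T$, *monotone* if $t(x,x)\ge0$ for all $x$, and *antimonotone* if $-T$ is monotone. Its *compression* to a closed subspace $E$ is

$$T_E\colon E\to E^*,\qquad T_Ex:=(Tx)|_E .$$

The map $S$ is *Lipschitz-like* around $(\bar q,\bar x)\in\operatorname{gph}S$ if there are neighborhoods $Q$ of $\bar q$ and $O$ of $\bar x$ and a constant $\ell$ such that

$$S(q)\cap O\subset S(q')+\ell\|q-q'\|B_X\quad\text{for all } q,q'\in Q,$$

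where $B_X$ is the closed unit ball. It is *strongly regular* there if $q\mapsto S(q)\cap O$ is single-valued and Lipschitz continuous on $Q$ for some such neighborhoods. The second property implies the first, and the first implies $\bar q\in\operatorname{int}\operatorname{dom}S$.

**Theorem 2.1 (linearization and the finite-dimensional equivalence).** *Let $f$ be strictly differentiable at $\bar x\in S(\bar q)$.*

(i) [7, Sections 5E and 5F] *Neither property of $S$ around $(\bar q,\bar x)$ is affected if $f$ is replaced by its linearization at $\bar x$.*

(ii) [6] *If $\dim X<\infty$, the two properties are equivalent.*

We also use Graves' theorem [7, Section 5D]. It states that a $C^1$ map between Banach spaces with surjective derivative at a point carries neighborhoods of that point onto neighborhoods of its image.

An operator $B$ with closed range is *lower semi-Fredholm* if its range has finite codimension, and *upper semi-Fredholm* if its kernel is finite-dimensional. A range of finite codimension is automatically closed. In either case $B$ is *semi-Fredholm*, with index

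$$\operatorname{ind}B:=\dim\ker B-\dim\ker B^*\in\mathbb Z\cup\{\pm\infty\}.$$

Both classes are open and stable under compact perturbations. The index is locally constant, is unchanged by compact perturbations, and is additive under composition with Fredholm operators [11]. On a Hilbert space, $B$ fails to be upper semi-Fredholm exactly when $Be_n\to0$ for some orthonormal sequence $(e_n)$.

For $B$ acting between Hilbert spaces and $\eta>0$, let $Z_\eta$ and $Z'_\eta$ be the spectral subspaces of $(B^*B)^{1/2}$ and $(BB^*)^{1/2}$ for $[0,\eta]$. By the polar decomposition, $B$ maps $Z_\eta$ into $Z'_\eta$ and maps $Z_\eta^\perp$ isomorphically onto $(Z'_\eta)^\perp$. Moreover, $\|B|_{Z_\eta}\|\le\eta$ and $\|B^*|_{Z'_\eta}\|\le\eta$.

**Lemma 2.2 (free approximation).** *An operator between separable Hilbert spaces that is not semi-Fredholm is a norm limit of semi-Fredholm operators of any prescribed index.*

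**Proof.** Both $Z_\eta$ and $Z'_\eta$ are infinite-dimensional. Replace $B|_{Z_\eta}$ by an operator $Z_\eta\to Z'_\eta$ of norm $\eta$ and of the prescribed index, and let $\eta\downarrow0$. △

## 3 The Index of a Variational Inequality over a Generalized Polyhedron

This section contains a reduction of Lyapunov–Schmidt type. It requires no qualification conditions.

**Lemma 3.1 (compressions of finite codimension).** *Let $E\subset X$ be a closed subspace.*

(i) *If $L\subset E$ is closed and of finite codimension in $E$, then $T_L$ is lower (upper) semi-Fredholm if and only if $T_E$ is, and their indices agree.*

(ii) *If $T_E$ is Fredholm of index zero and $d:=\dim\ker T_E$, then $T_L$ is invertible for some closed subspace $L$ of codimension $d$ in $E$.*

**Proof.** We have $T_L=j^*T_Ej$, where the inclusion $j\colon L\to E$ and its adjoint are Fredholm with opposite indices. This gives (i).

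For (ii), let $d\ge1$. Choose $\phi\in E^*$ that vanishes identically on neither $\ker T_E$ nor $\ker T_E^*$. Then $\phi$ is not in the range of $T_E$. Put $L:=\ker\phi$. If $T_Lx=0$, then $T_Ex\in\mathbb R\phi$, and hence $T_Ex=0$. So $\ker T_L=L\cap\ker T_E$ has dimension $d-1$, and we repeat the step. △

**Proposition 3.2 (index test for uniqueness).** *Let $f$ be strictly differentiable at $\bar x$, and put $T:=\nabla f(\bar x)$ and $E:=\ker A$. If $S$ is Lipschitz-like around $(\bar q,\bar x)$, then $T_E$ is lower semi-Fredholm with $\operatorname{ind}T_E\ge0$. In this case $S$ is strongly regular around $(\bar q,\bar x)$ if and only if $\operatorname{ind}T_E=0$.*

**Proof.** By Theorem 2.1(i) and translation, assume that $f=T$ and $\bar x=0$. Then $\Theta\subset E$, and $S(q)$ depends only on $q|_E$. By the Hahn–Banach theorem, neither property changes if $X$ and $T$ are replaced by $E$ and $T_E$. So assume that $X=E$.

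For $\alpha\subset I$, let $\Theta_\alpha$ consist of the points of $\Theta$ whose set of active indices is $\alpha$, and put

$$L_\alpha:=\bigcap_{i\in\alpha}\ker x_i^*,\qquad N_\alpha:=\Big\{\sum_{i\in\alpha}\lambda_ix_i^*\ \Big|\ \lambda_i\ge0\Big\}.$$

The graph of $N(\cdot;\Theta)$ is the union of the sets $\Theta_\alpha\times N_\alpha$. Each $\Theta_\alpha$ is an open subset of a translate of $L_\alpha$, and $N_\alpha$ spans the finite-dimensional space $L_\alpha^\perp$.

Since $\operatorname{dom}S\subset T(X)+L_I^\perp$ has interior points, $T$ is lower semi-Fredholm. Let $k$ be its index. By Lemma 3.1(i), every $T_{L_\alpha}$ has index $k$.

If $k<0$, each $T(L_\alpha)+L_\alpha^\perp$ is a proper closed subspace of $X^*$. Finitely many translates of these subspaces cover $\operatorname{dom}S$, which is impossible.

If $k>0$, let $\alpha$ be the active set at $0$ and take $0\ne x\in\ker T_{L_\alpha}$, so that $Tx\in L_\alpha^\perp$. There are points $v\in\operatorname{ri}N_\alpha$ arbitrarily close to $\bar q$. For small $|s|$ we have $sx\in\Theta_\alpha$ and $v-sTx\in N_\alpha$, whence $sx\in S(v)$. So $S$ is not strongly regular.

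If $k=0$, Lemma 3.1 gives a closed subspace $L\subset L_I$ of finite codimension with $T_L$ invertible. Then $X=L\oplus F$, where $F:=\{y\mid (Ty)|_L=0\}$ is finite-dimensional. Also $\Theta=L+C$ with the polyhedron $C:=\Theta\cap F$. For $l\in L$ and $y\in F$, the inclusion $l+y\in S(q)$ means that

$$l=T_L^{-1}(q|_L)\quad\text{and}\quad (q-Tl)|_F\in T_Fy+N(y;C).$$

The map $q\mapsto(l,(q-Tl)|_F)$ is an isomorphism of $X^*$ onto $L\times F^*$. Up to isomorphisms, $S$ is therefore the product of the identity of $L$ with a finite-dimensional solution map, and Theorem 2.1(ii) applies. △

If $T$ is an isomorphism and $\Theta$ is an ordinary polyhedron, the index is zero by Lemma 3.1(i). Any failure of uniqueness for an invertible Jacobian is therefore caused by an equation $Ax=b$ of infinite rank.

## 4 Uniqueness of Stable Solutions over All Generalized Polyhedra

Call a sequence in $X$ *Bessel* if it is the image of the unit vector basis of $\ell_2$ under a bounded operator. Bessel sequences are weakly null. The class is stable under taking subsequences, sums, multiplication by bounded scalar sequences, and norm-summable perturbations.

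**Definition 4.1 (tame and wild operators).** An operator $T\in\mathcal L(X,X^*)$ is *tame* if it is a compact perturbation of a symmetric, a monotone, or an antimonotone operator. It is *wild* if there are $\delta>0$ and Bessel sequences $(g_n),(h_n),(a_n),(b_n)$ such that

$$t(g_n,g_n)\ge\delta,\qquad t(h_n,h_n)\le-\delta,\qquad t(a_n,b_n)-t(b_n,a_n)\ge\delta\quad\text{for all } n. \tag{4.1}$$

**Lemma 4.2 (properties of tame operators).**

(i) *A tame operator is not wild, and each of its semi-Fredholm compressions has index zero.*

(ii) *On a Hilbert space, every operator is tame or wild.*

**Proof.** (i) The contribution of a compact operator to each expression in (4.1) tends to zero. Hence a tame operator violates one of the three inequalities.

Let $B$ be a compression of a symmetric, monotone, or antimonotone operator. Then $\ker B=\ker B^*$. Indeed, in the last two cases either of $Bx=0$ and $B^*x=0$ gives $\langle Bx,x\rangle=0$, and hence $(B+B^*)x=0$. So $\operatorname{ind}B=0$ whenever $B$ is semi-Fredholm, and compact perturbations preserve this.

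(ii) If $T$ is not tame, then the positive and negative parts of $T+T^*$ are noncompact, and so is $T-T^*$. The spectral theorem gives $\delta>0$ and orthonormal sequences $(g_n),(h_n),(a_n)$ satisfying the first two inequalities in (4.1) and $\|(T-T^*)a_n\|^2\ge\delta$. Put $b_n:=(T-T^*)a_n$. △

The next theorem shows that a wild Jacobian imposes no restriction on the behavior of affine problems in $\ell_2$.

**Theorem 4.3 (universality of wild operators).** *Let $T$ be wild. Then there are Bessel sequences $(u_n)$ and $(v_n)$ with*

$$t(u_n,v_j)=\delta_{nj},\qquad t(v_n,u_j)=t(u_n,u_j)=t(v_n,v_j)=0\quad\text{for all } n,j, \tag{4.2}$$

*where $\delta_{nj}$ is the Kronecker symbol. For every $M\in\mathcal L(\ell_2)$ there is an isomorphic embedding $J\colon\ell_2\to X$, with range of infinite codimension, such that $J^*TJ=M$.*

*Consequently, let $\widetilde S$ be the solution map for the base $M$ over a generalized polyhedron $C\subset\ell_2$. Then the solution map for the base $T$ over the generalized polyhedron $J(C)$ is $q\mapsto J\widetilde S(J^*q)$.*

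**Proof.** The distance from a weakly null sequence to any closed subspace of finite codimension tends to zero. We can therefore choose inductively, for each $n$, five groups of vectors

$$\{a_n,b_n\},\quad\{g_n^1\},\quad\{g_n^2\},\quad\{h_n^1\},\quad\{h_n^2\},$$

as summable perturbations of subsequences of the sequences in (4.1). Each new group is taken in the subspace of all $x$ with $t(x,z)=t(z,x)=0$ for every previously chosen $z$. After rescaling, the six sequences are still Bessel and satisfy

$$t(g_n^i,g_n^i)=1,\qquad t(h_n^i,h_n^i)=-1,\qquad t(a_n,b_n)-t(b_n,a_n)=1 .$$

Put

$$G_n:=\begin{pmatrix}t(a_n,a_n)&t(a_n,b_n)\\ t(b_n,a_n)&t(b_n,b_n)\end{pmatrix},\qquad D:=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

The matrices $D-G_n$ are symmetric and bounded in $n$. Hence $D-G_n=P_n^2-Q_n^2$ with bounded sequences of symmetric matrices $P_n$ and $Q_n$. Define

$$\binom{u_n}{v_n}:=\binom{a_n}{b_n}+P_n\binom{g_n^1}{g_n^2}+Q_n\binom{h_n^1}{h_n^2}.$$

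These sequences are Bessel. The matrix of $t$ on the pair $(u_n,v_n)$ is $G_n+P_n^2-Q_n^2=D$, and different pairs are orthogonal for $t$ in both orders. This proves (4.2).

Let $U,V\colon\ell_2\to X$ send the unit vector basis to $(u_n)$ and $(v_n)$, and set

$$J:=UM+V. \tag{4.3}$$

By (4.2), for all $\xi,\zeta\in\ell_2$ we have

$$t(J\xi,J\zeta)=\langle M\xi,\zeta\rangle,\qquad t(U\zeta,J\xi)=\langle\zeta,\xi\rangle,\qquad t(U\zeta,U\xi)=0 .$$

The first identity says that $J^*TJ=M$. The second shows that $J$ is bounded below and that $U$ is injective. The last two give $U(\ell_2)\cap J(\ell_2)=\{0\}$, so the range of $J$ has infinite codimension.

The set $J(C)$ is cut out of a closed affine subspace by finitely many continuous linear inequalities. It thus has the form (1.3), with $A$ a quotient map. Finally, $v\in N(J\xi;J(C))$ if and only if $J^*v\in N(\xi;C)$, which gives the formula for the solution map. △

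We say that $f$ has the *uniqueness property* at $\bar x$ if the following holds for every generalized polyhedron $\Theta$ and every $\bar q$ with $\bar x\in S(\bar q)$: whenever $S$ is Lipschitz-like around $(\bar q,\bar x)$, it is strongly regular there.

**Theorem 4.4 (dichotomy for Jacobians).** *Let $X$ be reflexive, let $f$ be strictly differentiable at $\bar x$, and put $T:=\nabla f(\bar x)$.*

(i) *If $T$ is tame, then $f$ has the uniqueness property at $\bar x$.*

(ii) *If $T$ is wild, then the uniqueness property fails, already over a closed affine subspace.*

(iii) *If $X$ or $X^*$ has type 2, then the uniqueness property holds if and only if $T$ is not wild. If $X$ is a Hilbert space, it holds if and only if $T$ is tame.*

**Proof.** Assertion (i) follows from Proposition 3.2 and Lemma 4.2(i).

For (ii), apply Theorem 4.3 with the backward shift $M$, and take $\Theta:=\bar x+J(\ell_2)$ and $\bar q:=f(\bar x)$. The linearized solution map is

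$$q\mapsto\bar x+JM^{-1}\big(J^*(q-\bar q)\big).$$

It is Lipschitz-like because $M$ is surjective, and its values are lines. Now use Theorem 2.1(i).

For (iii), suppose that $T$ is not wild and that $S$ is Lipschitz-like around $(\bar q,\bar x)$. By Proposition 3.2, the compression $T_E$ to $E:=\ker A$ is lower semi-Fredholm. So a subspace of finite codimension in $E^*$ is isomorphic to a quotient of $E$. Also, $T_E^*$ embeds a subspace of finite codimension in $E$ into $E^*$.

Type 2 passes to subspaces, quotients, and finite-dimensional extensions. If $X$ has type 2, then so does $E$, and hence so does $E^*$. If $X^*$ has type 2, then so does its quotient $E^*$, and hence so does $E$. In both cases $E$ has type 2 and cotype 2, and it is isomorphic to a Hilbert space by Kwapień's theorem [13].

Bessel sequences in $E$ are Bessel in $X$, so $T_E$ is not wild. By Lemma 4.2 it is tame and has index zero. Proposition 3.2 now gives strong regularity. The converse is (ii), and the Hilbert space statement follows from Lemma 4.2. △

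**Example 4.5 (multiplication operators).** Let $X=L^p(0,1;\mathbb R^d)$ with $2\le p<\infty$, and let $(Tx)(s)=M(s)x(s)$ for a bounded measurable matrix function $M$. The uniqueness property holds exactly when $M(s)$ is symmetric almost everywhere, or monotone almost everywhere, or antimonotone almost everywhere.

Indeed, in these cases $T$ is tame. Otherwise there are $\xi\in\mathbb R^d$ and a set $\Omega$ of positive measure on which $\langle M(s)\xi,\xi\rangle$ is bounded below by a positive constant. With the Rademacher functions $r_n$, the sequence $g_n:=r_n\mathbf 1_\Omega\xi$ is Bessel by Khintchine's inequality. The other sequences in (4.1) are obtained in the same way, so $T$ is wild.

**Example 4.6 (one invertible base with three behaviors).** Let $X=\ell_2\times\ell_2$ and $f(u,v)=T(u,v):=(u+v,-v)$, so that $T^2=\mathrm{Id}$. Let $\Lambda$ be the forward shift. We identify each subspace below with $\ell_2$ through its free variable.

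- On $\{u=\Lambda v\}$ the compression is $\Lambda^*$. The solution map is Lipschitz-like, and every solution set is a line.
- On $\{v=\Lambda u\}$ the compression is $\Lambda$, of index $-1$. The solution map is nowhere Lipschitz-like, whatever inequalities are added.
- On $\{v=\lambda u\}$ with $\lambda^2=\lambda+1$ the compression is zero.

In the third case the kernel well-posedness condition of [2, Definition 5.4] fails. So surjectivity of the Jacobian does not ensure that condition over generalized polyhedra, contrary to [2, Proposition 5.5(a)]. That proposition is not used here.

**Example 4.7 (the type assumption cannot be dropped).** Let $X=\ell_p\times\ell_{p'}$ with $1<p<2$ and $1/p+1/p'=1$. Put $T(x,u):=(\Lambda^*u,x)$, where $\Lambda$ is the forward shift on $\ell_p$. By Pitt's theorem [1], Bessel sequences in $\ell_p$ are norm null. Hence $t(g_n,g_n)\to0$ for every Bessel sequence in $X$, and $T$ is not wild. Yet $T$ is surjective with a one-dimensional kernel, so the uniqueness property fails over $\Theta=X$.

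## 5 Generic Stability under Perturbations of the Constraints

In this section $X$ and $Y$ are separable infinite-dimensional Hilbert spaces, and $T\in\mathcal L(X)$ is fixed. Let $\mathcal A$ be the open set of surjective operators in $\mathcal L(X,Y)$. For $k\in\mathbb Z\cup\{\pm\infty\}$ put

$$\mathcal A_k:=\{A\in\mathcal A\mid T_{\ker A}\text{ is semi-Fredholm of index }k\},\qquad \mathcal B:=\mathcal A\setminus\bigcup_k\mathcal A_k .$$

By Proposition 3.2, a base with Jacobian $T$ at $\bar x$ gives no strong regularity at $\bar x$ if $A\notin\mathcal A_0$. It does not even give the Lipschitz-like property if $A\in\mathcal B$, or if $A\in\mathcal A_k$ with $k<0$. This holds for every choice of the inequalities in (1.3).

Let $A\in\mathcal A$ and $E:=\ker A$, and let $P_E$ be the orthogonal projection onto $E$. For small $K\in\mathcal L(E,X)$, the space $(\mathrm{Id}+K)E$ is the kernel of $A(\mathrm{Id}+KP_E)^{-1}$, which tends to $A$ as $K\to0$. Conversely, let $A^+$ be a right inverse of $A$. Every $A'$ near $A$ equals $A(\mathrm{Id}+A^+(A'-A))$, so its kernel has this form with small $K$.

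The compression of $T$ to $(\mathrm{Id}+K)E$ is equivalent to the operator $B_K\in\mathcal L(E)$ defined by

$$\langle B_Kx,y\rangle=t(x+Kx,\,y+Ky). \tag{5.1}$$

In particular, the sets $\mathcal A_k$ are open, and so is the set of those $A$ for which $T_{\ker A}$ is invertible.

**Theorem 5.1 (regions of constant index).** *Let $T$ be Fredholm.*

(i) *If $T$ is tame, then $\mathcal A_0$ is dense in $\mathcal A$ and all the other sets $\mathcal A_k$ are empty.*

(ii) *If $T$ is wild, then every $\mathcal A_k$ is nonempty, and its boundary in $\mathcal A$ is $\mathcal B$.*

**Proof.** The statements about emptiness and nonemptiness follow from Lemma 4.2(i) and Theorem 4.3. The sets $\mathcal A_k$ are open and disjoint. It therefore remains to show that each $A\in\mathcal B$ lies in the closure of $\mathcal A_k$, where $k=0$ in case (i) and $k$ is arbitrary in case (ii).

Put $E:=\ker A$ and $B:=T_E$. We seek arbitrarily small $K$ for which $B_K$ is semi-Fredholm of index $k$.

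*Case 1: some orthonormal sequence $(e_n)$ in $E$ satisfies $Be_n\to0$ and $B^*e_n\to0$.*

Since $T$ is Fredholm, we may pass to a subsequence with $\|Te_n\|\ge\gamma$ and $\|T^*e_n\|\ge\gamma$ for some $\gamma>0$. We may also assume that $\varepsilon\langle Te_n,T^*e_n\rangle\ge0$ for a fixed sign $\varepsilon$. With $W:=T+\varepsilon T^*$ this gives

$$t(e_n,We_n)\ge\gamma^2,\qquad \varepsilon\,t(We_n,e_n)\ge\gamma^2 . \tag{5.2}$$

In case (ii), take also the pairs $(u_n,v_n)$ from (4.2), and note that (4.2) is inherited by subsequences of pairs. All these sequences are weakly null. By selecting terms of $(e_n)$ and of the pairs alternately, we can arrange the following.

- We have $\sum_n(\|Be_n\|^2+\|B^*e_n\|^2)<\infty$.
- The arrays $t(We_n,e_j)$ and $t(e_j,We_n)$ are square summable over $n\ne j$.
- In case (ii), the arrays $t(u_n,e_j)$, $t(e_j,u_n)$, $t(v_n,e_j)$, and $t(e_j,v_n)$ are square summable over all $n,j$.
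- The orthogonal complement $H_1$ of $\{e_n\}$ in $E$ is infinite-dimensional.

In case (ii), let $H_2$ and $H_3$ be the closed spans of the odd and the even $e_n$, respectively. Identify $H_2$ with $\ell_2$, and let $J\colon H_2\to X$ be given by (4.3) with a semi-Fredholm $M$ of index $k$. In case (i), put $H_2:=\{0\}$ and let $H_3$ be the closed span of all $e_n$.

Choose a unitary operator $\Omega\colon H_1\to H_3$. For $s\ne0$ define

$$K:=sW\Omega\ \text{ on }H_1,\qquad K:=sJ\ \text{ on }H_2,\qquad K:=0\ \text{ on }H_3 .$$

We compute (5.1) modulo compact operators. The form $t(x,y)$ on $E\times E$ is compact as soon as one argument is restricted to $H_2\oplus H_3$. The forms $t(Jx,y)$ and $t(y,Jx)$ are compact for $x\in H_2$ and $y\in H_2\oplus H_3$. The forms $t(Wx,y)$ and $t(y,Wx)$ on $H_3\times H_3$ are compact perturbations of diagonal forms, which are invertible by (5.2).

With respect to $E=H_1\oplus H_2\oplus H_3$, the operator $B_K$ is therefore a compact perturbation of

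$$\begin{pmatrix} *&*&sD_2\\ *&s^2M&0\\ sD_1&0&0\end{pmatrix},$$

where $D_1\colon H_1\to H_3$ and $D_2\colon H_3\to H_1$ are invertible. The middle row and column are absent in case (i). Row operations with the last row and column operations with the last column remove the starred entries. So $B_K$ has index $k$ for every $s\ne0$, and we let $s\to0$.

*Case 2: there is no such sequence.*

Then $B^*B+BB^*$ is Fredholm. Hence there are $\gamma>0$ and a closed subspace $L$ of finite codimension in $E$ such that

$$\|Bx\|+\|B^*x\|\ge\gamma\|x\|\quad\text{for all } x\in L.$$

Let $Z$ and $Z'$ be the spectral subspaces of Section 2 for $B$ and $\eta:=\gamma/4$. Put $Z_1:=Z\cap L$ and $Z_1':=Z'\cap T(X)$. These are closed and of finite codimension in $Z$ and $Z'$, respectively. For $x\in Z_1$ we have

$$\gamma\|x\|\le\|Bx\|+\|B^*P_{Z'}x\|+\|B\|\operatorname{dist}(x,Z')\le\tfrac{\gamma}{2}\|x\|+\|B\|\operatorname{dist}(x,Z').$$

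So $Z_1+Z'$ is a closed direct sum.

For small $K$, the block of $B_K$ from $E\ominus Z$ to $E\ominus Z'$ is invertible. Let $\Sigma(K)\colon Z\to Z'$ be its Schur complement, and put

$$\Psi(K):=P_{Z_1'}\Sigma(K)|_{Z_1}\in\mathcal L(Z_1,Z_1').$$

The operator $B_K$ is semi-Fredholm if and only if $\Psi(K)$ is, and their indices differ by an integer independent of $K$. The map $\Psi$ is smooth. Since both off-diagonal blocks of $B_K$ vanish at $K=0$, we have

$$\big\langle(\nabla\Psi(0)K)x,y\big\rangle=t(Kx,y)+t(x,Ky)\quad\text{for } x\in Z_1,\ y\in Z_1'.$$

Let $R\in\mathcal L(Z_1,Z_1')$. The sum $Z_1+Z'$ is closed and direct, and $T$ has a bounded right inverse on its range. So there is $K\in\mathcal L(E,X)$ with $K=0$ on $Z'$ and $TK=R$ on $Z_1$. Then $\nabla\Psi(0)K=R$, which shows that $\nabla\Psi(0)$ is surjective.

By Graves' theorem, every operator close to $\Psi(0)$ equals $\Psi(K)$ for some small $K$. Since $\Psi(0)$ is not semi-Fredholm, Lemma 2.2 completes the proof. △

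It remains to pass from index zero to invertibility.

**Lemma 5.2 (removal of the kernel).** *If $T$ is Fredholm and not skew, then the operators $A$ with $T_{\ker A}$ invertible are dense in $\mathcal A_0$.*

**Proof.** Let $\mathcal O\subset\mathcal A_0$ be open and nonempty. Choose $A\in\mathcal O$ minimizing $d:=\dim\ker T_E$, where $E:=\ker A$, and suppose that $d\ge1$. By Lemma 3.1(ii),

$$E=L\oplus\operatorname{span}\{y_1,\dots,y_d\}\quad\text{with } T_L \text{ invertible}.$$

Let $L':=(\mathrm{Id}+K)L$ with $K\in\mathcal L(L,X)$ small. Then $T_{L'}$ is invertible, and so $X=L'\oplus F'$ with $F':=\{y\mid Ty\perp L'\}$. Denote by $\pi$ the projection onto $F'$ along $L'$.

For $y_i'$ close to $y_i$, the space $E':=L'\oplus\operatorname{span}\{y_i'\}$ is the kernel of a member of $\mathcal O$. The kernel of $T_{E'}$ has dimension at least $d$ and lies in $E'\cap F'=\operatorname{span}\{\pi y_i'\}$. It therefore contains $\pi y_1'$, whence $t(\pi y_1',\pi y_1')=0$. Since $y_1'$ ranges over an open set, we conclude that

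$$t(y,y)=0\quad\text{whenever } Ty\perp L'. \tag{5.3}$$

The space $\{y\mid Ty\perp L\}$ is a complement of $L$, so it is infinite-dimensional. It thus contains some $y$ with $w:=Ty\ne0$. For $y'$ near $y$, put $w':=Ty'$ and

$$Kx:=-\frac{\langle w'-w,x\rangle}{\langle w',w\rangle}\,w,\qquad x\in L .$$

Then $K$ is small and $w'\perp(\mathrm{Id}+K)L$, so $t(y',y')=0$ by (5.3). A quadratic form that vanishes on an open set is zero. Hence $T$ is skew, a contradiction. △

Fix $m\ge0$. Let $\mathcal D$ be the open set of constraint data $(A,x_1^*,\dots,x_m^*)$ for which the joint map $X\to Y\times\mathbb R^m$ is surjective. These are the data with $A$ surjective that satisfy the linear independence and qualification conditions of [2, Theorem 4.2] for the whole index set $I$. For such data, $\Theta\ne\emptyset$ for all $b$ and $c=(c_i)$.

**Theorem 5.3 (characterization of generic stability).** *Let $f=T$ be any bounded linear operator on the separable Hilbert space $X$. The following are equivalent.*

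(a) *For all data in some open dense subset of $\mathcal D$ and all $b,c$, the map $S$ is strongly regular around every point of a relatively open dense subset of $\operatorname{gph}S$.*

(b) *For all data in some dense subset of $\mathcal D$, there are $b,c$ such that $S$ is Lipschitz-like around every point of a dense subset of $\operatorname{gph}S$.*

(c) *The operator $T$ is tame, Fredholm, and not skew.*

**Proof.** Clearly (a) implies (b).

Assume (c). For $\alpha\subset I$ put $E_\alpha:=\ker A\cap\bigcap_{i\in\alpha}\ker x_i^*$. The map sending the data to $(A,(x_i^*)_{i\in\alpha})$ is continuous and open from $\mathcal D$ into the surjections $X\to Y\times\mathbb R^\alpha$. Apply Theorem 5.1(i) and Lemma 5.2 with this target space. They show that all the compressions $T_{E_\alpha}$ are invertible on an open dense subset of $\mathcal D$.

Fix such data. The map $(x,v)\mapsto(Tx+v,x)$ is a homeomorphism of $\operatorname{gph}N(\cdot;\Theta)$ onto $\operatorname{gph}S$. If $\alpha$ is the active set at $x$, then by [2, (3.17)] the normals at $x$ are

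$$v=A^*y+\sum_{i\in\alpha}\lambda_ix_i^*,\qquad y\in Y,\ \lambda_i\ge0 .$$

By the definition of $\mathcal D$, the multipliers are unique and depend continuously on $v$. So the pairs with $\lambda_i>0$ for all active $i$ form a relatively open dense subset of the graph. Near each of them the graph coincides with a translate of $E_\alpha\times E_\alpha^\perp$. The map $(x,v)\mapsto Tx+v$ is an isomorphism of that space onto $X$, because $T_{E_\alpha}$ is invertible. This proves (a).

Now suppose that (c) fails. Every $A\in\mathcal A$ with $\dim\ker A\ge m$ can be completed to a member of $\mathcal D$. It thus suffices to find a nonempty open set of such $A$ on which the conclusion of (b) fails. By Lemma 4.2(ii), there are three cases.

If $T$ is wild, then $\mathcal A_{-1}$ is nonempty by Theorem 4.3, and its members have infinite-dimensional kernels. For them $S$ is nowhere Lipschitz-like, by Proposition 3.2.

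If $T$ is tame but not Fredholm, then it is not lower semi-Fredholm, by Lemma 4.2(i). So $T^*$ is compact on some closed infinite-dimensional subspace $H$. The operators $A$ for which $A|_H$ is surjective with infinite-dimensional kernel form a nonempty open set. For them, with $E:=\ker A$, the operator $T_E^*$ is compact on the infinite-dimensional space $E\cap H$. Hence $T_E$ is not lower semi-Fredholm, and again $S$ is nowhere Lipschitz-like.

If $T$ is skew, take the open set of $A\in\mathcal A$ with $\dim\ker A=2m+1$. A skew operator in odd dimension is singular. So the parameters $q$ that have a solution with no active inequality lie in a proper closed affine subspace. Such solutions form a nonempty relatively open part of $\operatorname{gph}S$, and $S$ is not Lipschitz-like around any of its points. △

## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

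[2] L. Ban, B. S. Mordukhovich and W. Song, *Lipschitzian stability of parametric variational inequalities over generalized polyhedra in Banach spaces*, Research Report 2010-11, Department of Mathematics, Wayne State University; Nonlinear Anal., 74 (2011), 441–461. Numbering refers to the report.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] J.-C. Bourin, *Compressions and pinchings*, J. Operator Theory, 50 (2003), 211–220.

[5] L. Chen, R. Chen, D. Sun and J. Zhu, *Aubin property and strong regularity are equivalent for nonlinear second-order cone programming*, arXiv:2406.13798.

[6] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), 1087–1105.

[7] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

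[8] E. Ernst and M. Théra, *A converse to the Lions–Stampacchia theorem*, ESAIM Control Optim. Calc. Var., 15 (2009), 810–817.

[9] J. Feldman and R. V. Kadison, *The closure of the regular operators in a ring of operators*, Proc. Amer. Math. Soc., 5 (1954), 909–916.

[10] R. Henrion, B. S. Mordukhovich and N. M. Nam, *Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities*, SIAM J. Optim., 20 (2010), 2199–2227.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[12] P. Kenderov, *Semi-continuity of set-valued monotone mappings*, Fund. Math., 88 (1975), 61–69.

[13] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math., 44 (1972), 583–595.

[14] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

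[15] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), 43–62.

[16] R. Saigal and C. Simon, *Generic properties of the complementarity problem*, Math. Programming, 4 (1973), 324–335.

[17] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), 425–430.
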